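\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Complete Test Suites for Analytic Systems:\\ Optimal Finite-Time Guarantees over All Input Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A falsification run that ends without a counterexample says little about the inputs it did not try. Finite-time guarantees such as that of Part-X bound a volume inside a fixed parameterization of the input. We show that, for analytic control systems with a hidden state of any dimension, finitely many simulations give a guarantee for every measurable input signal and every Signal Temporal Logic requirement. Let $\eta$ be the simulation tolerance and $L=\ln(1/\eta)$. For any fixed $\gamma>0$, the polynomially many bang-bang inputs with $O(L)$ control points determine all robustness values to within $O(\eta^{1-\gamma})$. We then find the best accuracy $\eps$ that any adaptive randomized method can reach with $N$ simulations: $\ln(1/\eps)$ is of exact order $\min\{L,\ \ln N+\sqrt L\}$. Finally, methods that observe only robustness values, as optimization-based falsifiers do, need $\exp(\exp(\Theta(\sqrt{\ln(1/\eps)})))$ simulations to decide one safety requirement with margin $\eps$.
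\end{abstract}

\section{Introduction and Motivation}

Search-based test generation (SBTG) looks for an input on which a Cyber-Physical System violates a requirement. The usual method describes the input signal by a few control points, scores each simulation by the robustness of a Signal Temporal Logic (STL) formula~\cite{FP09}, and minimizes the score~\cite{staliro,breach}. Pedrielli et al.~\cite{partx} asked what may be concluded when such a search finds nothing. Their algorithm, Part-X, classifies regions of the search space and aims to bound the misclassified volume.

Two gaps separate a volume bound from a statement that the system is safe. A set of small volume can contain a serious violation. Moreover, signals outside the parameterization are never examined. In this paper we close both gaps for analytic systems, and we determine the cost of doing so.

We take the System under Test (SUT) to be
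\begin{equation}\label{eq:sut}
\dot x=\sum_{\alpha=1}^{b}u_\alpha(t)X_\alpha(x),\qquad x(0)=x_0,\qquad z=g(x),\qquad t\in[0,1],
\end{equation}
where $u$ is a measurable signal with values in the probability simplex of $\R^b$, $b\ge2$. A control-affine system with one input in an interval is exactly the case $b=2$. Inputs in a box, and externally switched systems, are included by taking one vector field for each vertex or mode. Vector outputs can be treated one coordinate at a time.

The tester does not know the vector fields, the map $g$, the state or its dimension. It chooses $u$ and receives the trace $z(\cdot)$ with an arbitrary error of size at most $\eta$. Its only prior knowledge is a bound that quantifies analyticity. No stability, observability or controllability is assumed.

We obtain a test suite, independent of the SUT, that predicts the response to every input. The suite need not contain a falsifier in order to reveal that one exists. We also show that this requires more feedback than SBTG normally uses: if each trace is compressed to its robustness value, no polynomial number of simulations is enough.

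\section{Literature Review}

The problem belongs to two areas: (i) guarantees for falsification, and (ii) the identification of nonlinear systems from experiments.

\subsection{Guarantees for falsification}

Part-X~\cite{partx} fits local Gaussian processes to the robustness on a hypercube. Ghosh et al.~\cite{ghosh} verify a requirement over a parameter space, assuming that its predicates have bounded norm in a reproducing kernel Hilbert space. Silvetti et al.~\cite{silvetti} enlarge the parameterization during the search. The recent review~\cite{assurance} stresses that an unsuccessful search is informative only through its power of detection, which is generally unknown for optimizers. For finite automata with a known bound on the number of states, complete test suites are classical~\cite{chow}. Our first theorem is a counterpart for continuous dynamics.

\subsection{Identification of nonlinear systems}

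\paragraph{Universal inputs.}
This is the closest earlier work. Sussmann~\cite{sussmann} proved that an analytic system has a single input that separates all its distinguishable states. Sontag and Wang~\cite{SW} proved that one input can serve for all analytic systems. Sontag~\cite{sontag} showed that $2r+1$ generic experiments suffice for an analytic family with $r$ parameters. These are uniqueness theorems for exact data. They give no error bound at a positive tolerance, which is what a certificate needs. For linear systems, universal inputs are characterized by persistency of excitation~\cite{shakouri}.

\paragraph{Signature models.}
The expansion of a response in iterated integrals is due to Chen and Fliess~\cite{chen,fliess}. It has been used for regression~\cite{LLN} and for generalization bounds~\cite{fermanian,HR}. Such bounds concern the average error under the distribution of the training data. We need the largest error over all inputs, and we know of no earlier determination of its optimal size.

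\paragraph{Polynomial inequalities.}
Coppersmith and Rivlin~\cite{CR} bounded a univariate polynomial by its values at equally spaced points. Our main tool, Lemma~\ref{lem:vertex}, is an inequality of this kind for noncommutative polynomials on the space of signals. Several other steps adapt known ideas: conformal resummation of Taylor series (see~\cite{barvinok}), the small-ball method for a single trajectory~\cite{simchowitz}, Gaussian priors for lower bounds~\cite{TWW}, and the words of Mal'cev and Neumann--Taylor~\cite{NT}.

\subsection{Contributions}

Write $L=\ln(1/\eta)$.
\begin{enumerate}
\item We give an explicit suite of $\mathrm{poly}(1/\eta)$ tests that determines the response to all inputs within $O(\eta^{1-\gamma})$. The resulting classification of inputs contains no errors (Theorem~\ref{thm:suite}, Corollary~\ref{cor:stl}).
\item The optimal accuracy $\eps$ with $N$ tests satisfies $\ln(1/\eps)\asymp\min\{L,\ln N+\sqrt L\}$ (Theorem~\ref{thm:law}). For $N=1$, this gives the optimal stability of identification from one input.
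\item If the state has dimension $n\le\sqrt L$, the optimal value of $\ln(1/\eps)$ for one test is $L/n$, up to logarithmic factors (Theorem~\ref{thm:dim}).
\item From robustness values alone, the number $N$ of tests needed to decide a safety requirement with margin $\eps$ satisfies $\ln\ln N\asymp\sqrt{\ln(1/\eps)}$ (Theorem~\ref{thm:rob}).
\end{enumerate}
All these results count simulations. We do not bound the time needed to check a requirement on the fitted model.

\section{Vertex testing: a complete test suite for all input signals}

The algorithm simulates the vertices of a hypercube of control points, fits a surrogate that is defined on all signals, and classifies signals with it. Section~\ref{sec:model} describes the surrogate and Section~\ref{sec:algo} the procedure.

\subsection{Modeling the Response as a Signature Polynomial}\label{sec:model}

A \emph{path} is a measurable simplex-valued function $u$ on an interval $[0,\tau]$, and $\tau=\tau(u)$ is its duration. Let $\cU$ be the set of paths with $\tau\le1$. The \emph{response} of~\eqref{eq:sut} is $F(u)=g(x(\tau))$, so the trace of an input is $t\mapsto F(u|_{[0,t]})$. We put $\|F\|=\sup_{u\in\cU}|F(u)|$. The \emph{dilation} $\delta_\lambda u$ is the path $t\mapsto u(t/\lambda)$ on $[0,\lambda\tau]$.

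For a word $w=w_1\cdots w_j$ over $\{1,\dots,b\}$, let
\[
S_w(u)=\int_{0<t_1<\dots<t_j<\tau}u_{w_1}(t_1)\cdots u_{w_j}(t_j)\,dt,\qquad S_\emptyset=1 .
\]
Identify $w$ with the product $e_{w_1}\cdots e_{w_j}$ of noncommuting variables. The \emph{signature} of $u$ is the formal series $S(u)=\sum_wS_w(u)\,w$. We have
\begin{equation}\label{eq:mass}
S_w(u)\ge0,\qquad \sum_{|w|=j}S_w(u)=\frac{\tau^j}{j!},\qquad S_w(\delta_\lambda u)=\lambda^{|w|}S_w(u).
\end{equation}
We use the following standard facts~\cite{chen,reutenauer}. The signature of a concatenation is the product of the signatures. A constant path with integral $y\in\R_+^b$ has signature $\exp(\sum_\alpha y_\alpha e_\alpha)$. The coefficients of $S(u)^{-1}$ are those of $S(u)$, up to sign and reversal of words. Finally, $S_wS_{w'}$ is the sum of $S_{w''}$ over the shuffles $w''$ of $w$ and $w'$.

Let $\Pi_k$ be the space of \emph{signature polynomials}
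\[
p(u)=\ip{p}{S(u)}=\sum_{|w|\le k}p_wS_w(u),
\]
where $\ip{p}{\cdot}$ is extended linearly to all formal series. Write $|p|=\max_w|p_w|$. By~\eqref{eq:mass}, $\|p\|\le e|p|$. Every $p\in\Pi_k$ is the response of a system~\eqref{eq:sut}, because the truncated signature solves the finite linear system $\dot S=S\sum_\alpha u_\alpha e_\alpha$.

\subsection{Sampling, model estimation and classification}\label{sec:algo}

Given $d$, regard a word as the path that holds each of its letters, as a vertex of the simplex, for time $1/d$. The words of length $d$ are the bang-bang inputs with $d$ equally spaced control points. Let $\|p\|_d$ be the maximum of $|p(u)|$ over the words $u$ of length at most $d$.

For an STL formula $\varphi$ with horizon $1$, let $f(u)$ be the robustness of the trace of $u$. The constants $\theta$ and $A$ below come from Lemma~\ref{lem:approx}.

\begin{algorithm}[h]
\caption{Vertex testing}\label{alg}
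\begin{algorithmic}
\STATE \textbf{Input:} simulator with tolerance $\eta=e^{-L}$, exponent $\gamma\in(0,1)$, requirement $\varphi$.
\STATE \textbf{Output:} surrogate $\hat p$; satisfying, violating and undecided sets $\Theta^+,\Theta^-,\Theta^u$.
\STATE \textbf{Step 1:} Set $k=\lceil L/\theta\rceil$, $d=\lceil k\,(180/(\theta\gamma))^4\rceil$ and $\eps=9A\eta^{1-\gamma}$.
\STATE \textbf{Step 2:} Simulate the $b^d$ words of length $d$. Record each output at times $0,1/d,\dots,1$.
\STATE \textbf{Step 3:} By linear programming, find $\hat p\in\Pi_k$ with the smallest maximal residual on these records.
\STATE \textbf{Step 4:} Let $\hat f(u)$ be the robustness of $t\mapsto\hat p(u|_{[0,t]})$. Return $\Theta^+=\{\hat f>\eps\}$, $\Theta^-=\{\hat f<-\eps\}$ and $\Theta^u=\{|\hat f|\le\eps\}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Hybrid controllers]
Steps 1--3 do not involve $\varphi$, and the guarantee $\|F-\hat p\|\le\eps$ will cover all measurable inputs. It therefore covers inputs produced in closed loop by any controller, including a discontinuous one. Every closed-loop run of the true plant is a closed-loop run of $\hat p$ with an output disturbance of size at most $\eps$.
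\end{remark}

\section{Theoretical Analysis}

We first prove the correctness of Algorithm~\ref{alg} (Lemmas~\ref{lem:approx}--\ref{lem:vertex}). We then analyze a single test (Lemmas~\ref{lem:path}--\ref{lem:single}) and prove a general lower bound (Lemma~\ref{lem:lower}). These give Theorems~\ref{thm:law} and~\ref{thm:dim}. Feedback by robustness values is treated last.

\subsection{Assumptions and Notation}

Fix $a\in(0,1]$, and let $\Omega=\{\lambda\in\mathbb{C}:\operatorname{dist}(\lambda,[0,1])<a\}$. Note that $|\lambda|<2$ on $\Omega$.

\begin{assumption}\label{as:smooth}
The state has finite dimension, the $X_\alpha$ and $g$ are smooth, and the solutions of~\eqref{eq:sut} exist on $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:analytic}
For each $u\in\cU$, the function $\lambda\mapsto F(\delta_\lambda u)$ on $[0,1]$ extends to a holomorphic function on $\Omega$ of modulus at most $1$.
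\end{assumption}

Let $\cA$ be the set of responses that satisfy both assumptions. Let $\cA_n\subset\cA$ consist of those with state dimension at most $n$.

\begin{remark}[Analytic dynamics satisfy Assumption~\ref{as:analytic}]
Suppose that the $X_\alpha$ and $g$ extend holomorphically to the complex $2\varrho$-neighborhood of the reachable states, in any norm, with $|X_\alpha|\le M$ and $|g|\le1$. Then $a=\min\{1,\frac{\varrho}{2M}e^{-2M/\varrho}\}$ is admissible, whatever the dimension.

Indeed, $F(\delta_\lambda u)=g(x_\lambda(\tau))$, where $\dot x_\lambda=\lambda\sum u_\alpha X_\alpha(x_\lambda)$. For $\lambda_0\in[0,1]$, all values of $x_{\lambda_0}$ are reachable. By Cauchy's estimate, the fields are $(M/\varrho)$-Lipschitz on the $\varrho$-ball around each such value. For $|\lambda-\lambda_0|<a$, Gronwall's inequality gives $|x_\lambda-x_{\lambda_0}|\le aMe^{2M/\varrho}\le\varrho/2$. Hence $x_\lambda$ exists on $[0,\tau]$ and is holomorphic in $\lambda$. In particular, after scaling the output, every real-analytic system on $\R^n$ with a bounded reachable set belongs to $\cA$ for some $a$.
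\end{remark}

\begin{definition}[Optimal accuracy]
A tester chooses at most $N$ inputs, possibly adaptively and at random. For each one it receives a function within $\eta$ of the trace in the uniform norm. It returns a function $\hat F$ on $\cU$. Let $\eps^*(N,\eta)$ be the infimum of the $\eps$ for which some tester achieves $\|\hat F-F\|\le\eps$ with probability at least $2/3$, for every $F\in\cA$ and all admissible errors. Define $\eps_n^*(N,\eta)$ in the same way for $\cA_n$.
\end{definition}

We take all STL predicates to be $1$-Lipschitz. Robustness is then $1$-Lipschitz in the trace for the uniform norm, since it is built from negations, infima and suprema. Conversely, $z(t)$ is itself the robustness of $\mathtt{Always}_{[t,t]}(z>0)$. Thus $\eps^*$ is also the best accuracy for predicting all robustness values.

Throughout, $L=\ln(1/\eta)\ge2$. The letters $c,C$ denote positive constants that depend only on $a$ and $b$ and may change from line to line. We use four classical results.

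\begin{description}
\item[(F1) Chebyshev and V.~A.~Markov~\cite{rivlin}.] Let $P$ be a real polynomial of degree at most $k$, bounded by $1$ on $[0,1]$. Its coefficient of $x^s$ has modulus at most $(2k)^{2s}/(2s)!$, and that of $x^k$ at most $4^k$. For $x\ge1$,
\[
|P(x)|\le T_k(2x-1)\le\min\{(4x)^k,\ e^{2k\sqrt{x-1}}\}.
\]
\item[(F2) Brudnyi--Ganzburg~\cite{BG}.] Let $V\subset\R^\nu$ be a convex body and $E\subset V$ a set of relative measure $\mu>0$. A real polynomial of degree at most $k$ satisfies $\sup_V|P|\le(4\nu/\mu)^k\sup_E|P|$. Hence $|P|\ge(8\nu)^{-k}\sup_V|P|$ on at least half of $V$.
\item[(F3) Warren~\cite{warren,GJ}.] A list of $R$ polynomials of degree at most $r\ge1$ in $m$ real variables takes at most $(8erR)^m$ sign vectors in $\{-,0,+\}^R$.
\item[(F4) Lyndon words~\cite{reutenauer}.] The number $\nu_s$ of binary Lyndon words of length $s$ satisfies $2^s/(2s)\le\nu_s\le2^s/s$. It is the dimension of the degree-$s$ part of the free Lie algebra on $e_1,e_2$, which is spanned by left-normed brackets. Lyndon words are algebraically independent for the shuffle product.
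\end{description}

\subsection{Main Results}

The Chen--Fliess series need not converge on the whole horizon. The first lemma repairs this by resummation. Let $F_j(u)$ be the $j$th Taylor coefficient of $F(\delta_\lambda u)$ at $\lambda=0$. Iterating the fundamental theorem of calculus gives the formula of Fliess~\cite{fliess},
\begin{equation}\label{eq:fliess}
F_j=\sum_{|w|=j}(X_{w_1}\cdots X_{w_j}g)(x_0)\,S_w\ \in\ \Pi_j .
\end{equation}

\begin{lemma}[Approximation]\label{lem:approx}
There are $\theta\in(0,1]$, $A\ge1$ and real numbers $c_{k,j}$ with $|c_{k,j}|\le A2^j$, all depending only on $a$, such that every $F\in\cA$ satisfies
\[
\|F_j\|\le a^{-j},\qquad\Big\|F-\sum_{j\le k}c_{k,j}F_j\Big\|\le Ae^{-\theta k}.
\]
\end{lemma}

\begin{proof}
The first bound is Cauchy's estimate. Let $\psi$ be the conformal map of the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it has real coefficients, and $\psi(r)=1$ for some $r\in(0,1)$. The Taylor coefficients of $\omega\mapsto F(\delta_{\psi(\omega)}u)$ have modulus at most $1$. So its Taylor polynomial of degree $k$, evaluated at $r$, is within $r^k/(1-r)$ of $F(u)$. This value is $\sum_{j\le k}c_{k,j}F_j(u)$, where $c_{k,j}=\sum_{i\le k}r^i\,[\omega^i]\psi^j$. Since $|\psi|<2$, we have $|c_{k,j}|\le2^j/(1-r)$. Take $A=1/(1-r)$ and $\theta=\min\{1,\ln(1/r)\}$.
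\end{proof}

The next lemma bounds the effect of inserting letters into a signature.

\begin{lemma}[Insertion]\label{lem:insert}
Let $s\ge1$. Let $P(\lambda,t_1,\dots,t_s)$ have total degree at most $k$, and suppose $|P|\le B$ on the simplex $\{\lambda,t_i\ge0,\ \lambda+\sum t_i\le1\}$. Then
\begin{equation}\label{eq:mixed}
|\partial_{t_1}\cdots\partial_{t_s}P(1,0)|\le(60k^2/s)^sB .
\end{equation}
Consequently, for $p\in\Pi_k$, $u\in\cU$ and $|w|=s$,
\begin{equation}\label{eq:insert}
|\ip{p}{S(u)w}|\le(60k^2/s)^s\|p\|,\qquad\text{and moreover}\qquad\sum_{s\ge1}\frac{(60k^2/s)^s}{s!}\le e^{16k}.
\end{equation}
If $u$ is empty, $\|p\|$ may be replaced by the supremum over the paths in $\cU$ with at most $s$ constant pieces.
\end{lemma}

\begin{proof}
Let $H$ be the homogeneous part of degree $s$ in the Taylor expansion of $P$ at $(1,0)$. Let $I\subset\{1,\dots,s\}$ and $\mu\in[0,1]$. The segment $(1,0)+x(-1,\mu1_I/s)$, $0\le x\le1$, lies in the simplex. By (F1),
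\[
|H(-1,\mu1_I/s)|\le\frac{(2k)^{2s}}{(2s)!}B\le(ek/s)^{2s}B .
\]
As a polynomial in $\mu$, $H(-1,\mu1_I/s)$ has degree at most $s$, and its coefficient of $\mu^s$ is $s^{-s}H(0,1_I)$. By (F1) again, $|H(0,1_I)|\le(4s)^s(ek/s)^{2s}B$.

The sum $\sum_I(-1)^{s-|I|}H(0,1_I)$ removes every monomial that omits some $t_i$. It therefore equals the mixed derivative. This proves~\eqref{eq:mixed}, because $8e^2<60$.

For~\eqref{eq:insert}, take $P=\ip{p}{S(\delta_\lambda u)\exp(t_1e_{w_1})\cdots\exp(t_se_{w_s})}$. On the simplex, this is a value of $p$ on $\cU$. With $x=\sqrt{60}\,k$, the series is at most $\sum_s(x^s/s!)^2\le e^{2x}\le e^{16k}$.
\end{proof}

In particular, the functions $S_w$ are linearly independent on $\cU$. We now prove the central inequality.

\begin{lemma}[Bang-bang inputs control all inputs]\label{lem:vertex}
If $k\ge1$ and $d\ge90^4k$, then every $p\in\Pi_k$ satisfies
\[
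\|p\|\le2\exp\big(90\,k\,(k/d)^{1/4}\big)\,\|p\|_d .
\]
\end{lemma}

\begin{proof}
Put $\beta=4\sqrt{k/d}$ and $d'=\lfloor(1-\beta)d\rfloor$. Then $k/d\le\beta\le1/4$ and $d'\ge(1-2\beta)d\ge d/2$. Define
\[
Z_\alpha=\exp(e_\alpha/d)-1,\qquad B=\|p\|_d+4^ke^{-8k}\|p\| .
\]
Thus $1+Z_\alpha$ is the signature of the one-letter word $\alpha$.

\emph{Step 1: expansion.} Let $u$ have duration at most $d'/d$, and cut it into $d'$ equal parts. Substitute $e_\alpha=d\ln(1+Z_\alpha)$ in the signature of the $i$th part. We obtain a series in the $Z_\alpha$ of the form
\[
1+Y_i+R_i,\qquad Y_i=\sum_\alpha y_{i\alpha}Z_\alpha,\quad y_{i\alpha}\ge0,\quad\sum_\alpha y_{i\alpha}\le1,
\]
where $R_i$ has only terms of degree at least $2$. By~\eqref{eq:mass}, the moduli of the coefficients of degree $j$ sum to at most $[x^j]\exp(-\ln(1-x))=1$.

Expand $S(u)=\prod_i\big((1+Y_i)+R_i\big)$, and expand each chosen $R_i$ into monomials. Then $p(u)$ is a linear combination of terms
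\[
T=\ip{p}{G_0Z_{\alpha_1}G_1\cdots Z_{\alpha_s}G_s},
\]
where each $G_j$ is a possibly empty product of factors $1+Y_i$. Terms with $s>k$ vanish. There is one term with $s=0$, and its coefficient is $1$. A term with $s\ge1$ uses $r\le s/2$ of the factors $R_i$, and $s$ can be split among them in at most $2^s$ ways. For $1\le s\le k$, the moduli of the coefficients therefore sum to at most
\begin{equation}\label{eq:count}
2^s\sum_{r\le s/2}\binom{d'}{r}\le2^s(2ed'/s)^{s/2}.
\end{equation}

\emph{Step 2: each term is a derivative of an average over words.} In $T$, replace every $Y_i$ by $\lambda Y_i$, and replace the $j$th inserted factor $Z_{\alpha_j}$ by $\exp(d't_jZ_{\alpha_j})$. The result is a polynomial $P(\lambda,t)$ of degree at most $k$, since the $Z_\alpha$ have no constant term. Its mixed derivative in~\eqref{eq:mixed} is $(d')^sT$.

Let $(\lambda,t)$ lie in the simplex. The factor $1+\lambda Y_i$ is the expected signature of a word that is the letter $\alpha$ with probability $\lambda y_{i\alpha}$ and is empty otherwise. The factor $\exp(d't_jZ_{\alpha_j})$ is the expected signature of a run of the letter $\alpha_j$ whose length is Poisson with mean $d't_j$. Choosing these independently, we see that $P(\lambda,t)$ is the expected value of $p$ at a random word.

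The length $W$ of this word is a sum of independent Bernoulli and Poisson variables, with mean at most $d'$. Therefore
\[
\mathbb{E}\,e^{\beta(W-d)}\le\exp\big((1-\beta)d(e^\beta-1)-\beta d\big)\le e^{-\beta^2d/2}=e^{-8k}.
\]
If $W\le d$, the value of $p$ has modulus at most $\|p\|_d$. If $W>d$, the word is the dilation by $W/d$ of a path of duration $1$. By (F1), the modulus is then at most $(4W/d)^k\|p\|\le4^ke^{\beta(W-d)}\|p\|$. Hence $|P|\le B$ on the simplex. This gives $|T|\le B$ for $s=0$. For $s\ge1$, Lemma~\ref{lem:insert} gives
\[
|T|\le\Big(\frac{60k^2}{sd'}\Big)^sB .
\]

\emph{Step 3: summation.} Put $x=(280k^2/\sqrt{d'})^{2/3}$. By~\eqref{eq:count} and $120\sqrt{2e}<280$,
\[
|p(u)|\le B\Big(1+\sum_{s=1}^k(x/s)^{3s/2}\Big)\le B\Big(\sum_{s\ge0}\frac{x^s}{s!}\Big)^{3/2}\le B\exp\big(82k(k/d)^{1/3}\big).
\]

\emph{Step 4: the full horizon.} For an arbitrary $u\in\cU$, Step 3 bounds the polynomial $\lambda\mapsto p(\delta_\lambda u)$ on $[0,d'/d]$. Since $d/d'-1\le4\beta$, (F1) extends the bound to $\lambda=1$ at the cost of a factor $e^{4k\sqrt\beta}=e^{8k(k/d)^{1/4}}$. Thus $\|p\|\le\Gamma B$, where $\Gamma=\exp(90k(k/d)^{1/4})\le e^k$. Finally $\Gamma4^ke^{-8k}\le1/2$, so $\|p\|\le2\Gamma\|p\|_d$.
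\end{proof}

\begin{theorem}[Complete test suite]\label{thm:suite}
For every $\gamma\in(0,1)$, Algorithm~\ref{alg} uses $d\le CL/\gamma^4$ control points and at most $\eta^{-C/\gamma^4}$ tests. For every $F\in\cA$ and all admissible errors,
\[
\|F-\hat p\|\le9A\,\eta^{1-\gamma}.
\]
\end{theorem}

\begin{proof}
We have $k\le2L/\theta$, which gives the bounds on $d$ and $b^d$. Also $d\ge90^4k$ and $90k(k/d)^{1/4}\le k\theta\gamma/2\le\gamma L$.

By Lemma~\ref{lem:approx}, some $p\in\Pi_k$ satisfies $\|F-p\|\le A\eta$. Its residual on the records is at most $(A+1)\eta$, and hence so is that of $\hat p$. It follows that $\|\hat p-p\|_d\le4A\eta$. Lemma~\ref{lem:vertex} gives $\|\hat p-p\|\le8A\eta^{1-\gamma}$.
\end{proof}

The choice $\gamma=1/L$ shows that $O(L^5)$ control points give error $O(\eta)$.

\begin{corollary}[Classification without errors]\label{cor:stl}
For every requirement, $\Theta^+$ contains no falsifying input, $\Theta^-$ contains only falsifying inputs, and $\Theta^u\subset\{|f|\le2\eps\}$. In particular, if $\inf_uf(u)>2\eps$, then every measurable input is certified to satisfy the requirement.
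\end{corollary}

\begin{proof}
Theorem~\ref{thm:suite} and the Lipschitz property of robustness give $|f-\hat f|\le\eps$ on all inputs.
\end{proof}

For any probability measure $\mu$ on inputs, the falsification volume $\mu\{f\le0\}$ studied in~\cite{partx} therefore lies between $\mu(\Theta^-)$ and $1-\mu(\Theta^+)$.

\medskip
We turn to a single test. The state cannot be reset or steered backwards during a test, so each new experiment begins wherever the previous one ended.

\begin{lemma}[One informative path]\label{lem:path}
Let $K\ge2$. Let $\cP\subset\Pi_K$ be the image of a polynomial map of degree at most $K+1$ on $\R^m$, and suppose $\cP$ is closed under scalar multiplication. Then there is $v\in\cU$ such that
\[
\|p\|\le(mK)^{CK}\max_t\big|p(v|_{[0,t]})\big|\qquad\text{for all }p\in\cP .
\]
\end{lemma}

\begin{proof}
Let $v$ be a concatenation of $M$ independent blocks. Each block has $K$ constant pieces. The vector of their integrals is uniform on the simplex $\{y\in\R_+^{bK}:\sum y_i\le1/M\}$. Put $\zeta=(480bK^3M)^{-K}/(2e^2)$.

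Fix $p\in\Pi_K$ with $|p|=1$. Condition on the blocks before a given one, and let $G$ be their signature. Define $p^G\in\Pi_K$ by $p^G_w=\ip{p}{Gw}$. We have $p_w=\ip{p^G}{G^{-1}w}$, and the moduli of the coefficients of $G^{-1}$ sum to at most $e$. Hence $|p^G|\ge1/e$.

The value of $p$ at the end of the block is the value of $p^G$ on the block. This is a polynomial of degree at most $K$ in $y$. The last statement of Lemma~\ref{lem:insert}, applied to $p^G\circ\delta_{1/M}$, shows that its supremum on the simplex is at least $e^{-1}(60K^2M)^{-K}$. (If the largest coefficient is the constant one, evaluate at $y=0$.) By (F2), the modulus of the value is at least $2e\zeta$ with conditional probability at least $1/2$. So all $M$ blocks fail to reach $2e\zeta$ with probability at most $2^{-M}$.

Now consider the signs of $p_w-i\zeta$ for $|w|\le K$ and integers $|i|\le1+1/\zeta$. Choose one element of $\{p\in\cP:|p|=1\}$ for each sign vector that occurs there. By (F3), at most $\exp(CmK\ln(KM))$ elements are chosen. For $M=\lceil C_1mK\rceil^2$ with $C_1$ large, this is less than $2^M$. Hence some $v$ reaches the level $2e\zeta$ for every chosen element.

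Every $p\in\cP$ with $|p|=1$ has a chosen $p'$ with $|p-p'|\le\zeta$, and so $\|p-p'\|\le e\zeta$. Thus $\max_t|p(v|_{[0,t]})|\ge e\zeta\ge\zeta\|p\|$. Since $1/\zeta\le(mK)^{CK}$, the claim follows by scaling.
\end{proof}

\begin{lemma}[Accuracy of one test]\label{lem:single}
Let $k\ge1$ and $K=2k$. If $L\ge CK^2$, then $\eps^*(1,\eta)\le10Ae^{-\theta k}$. If $L\ge CnK\ln K$, then $\eps_n^*(1,\eta)\le10Ae^{-\theta k}$.
\end{lemma}

\begin{proof}
For $\cA$, take $\cP=\Pi_K$, so that $\ln(mK)\le CK$.

For $\cA_n$, note that the coefficients in~\eqref{eq:fliess} with $j\le K$ are polynomials of degree at most $K+1$ in the Taylor coefficients of $X_\alpha$ and $g$ at $x_0$ of order at most $K$. Let $\cP$ be the set of differences of two such truncated series, as these Taylor coefficients range over all real values. Then $m=2(bn+1)\binom{n+K}{n}$, so $\ln(mK)\le Cn\ln K$. Scaling the outputs shows that $\cP$ is closed under scalar multiplication. Scaling the vector fields shows that it is closed under dilations.

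In both cases, take $v$ from Lemma~\ref{lem:path} and write its constant as $\Gamma^K$, with $\Gamma=(mK)^C$. Put $\lambda=(a/(e^2\Gamma))^2/20$. With a large enough constant, the hypothesis gives $\eta\le(\lambda/a)^K$. The tester runs an input that begins with $\delta_\lambda v$. It returns any member $F'$ of the class that is consistent with the answer.

Let $D=F-F'$, $D_j=F_j-F'_j$ and $p=\sum_{j\le K}\lambda^jD_j\in\cP$. Along the test, $|D|\le2\eta$. Also $\sum_{j>K}\lambda^j\|D_j\|\le2(\lambda/a)^K$ by Lemma~\ref{lem:approx}. So $|p|$, evaluated on the prefixes of $v$, is at most $4(\lambda/a)^K$. Hence $\|p\|\le4(\Gamma\lambda/a)^K$.

Applying (F1) to dilations gives $\lambda^j\|D_j\|\le e^{2K}\|p\|$. Therefore, for $j\le k$,
\[
\|D_j\|\le4(e^2\Gamma/a)^{2k}\lambda^k=4\cdot20^{-k}.
\]
By Lemma~\ref{lem:approx}, $\|D\|\le2Ae^{-\theta k}+A2^{k+1}\cdot4\cdot20^{-k}\le10Ae^{-\theta k}$.
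\end{proof}

The lower bounds use the fact that a trace of finite precision reveals only a limited number of linear measurements.

\begin{lemma}[Information in a trace]\label{lem:lower}
Let $k\ge1$, and let $\cV\subset\Pi_k$ be a subspace of dimension $D$. Let $J,q$ be positive integers with $J^{-q}\le\eta$. Suppose that, for every $u\in\cU$, the functionals $p\mapsto\ip{p}{S(u)w}$ on $\cV$ with $|w|<q$ span a space of dimension at most $H$.

Then $\cV_0=\{p\in\cV:\|p\|\le e^{-16k}\}$ is contained in $\cA$. If $NJH<D$, no tester with $N$ tests attains accuracy $e^{-Ck}$ on $\cV_0$.
\end{lemma}

\begin{proof}
For $|\lambda|\le2$, (F1) gives $|p(\delta_\lambda u)|\le\cosh(2\sqrt2\,k)\|p\|$. Hence $\cV_0\subset\cA$.

Answer a test $u$, on each interval from $t_i=i/J$ to $t_{i+1}$, by
\[
\tilde z(t)=\sum_{|w|<q}\ip{p}{S(u|_{[0,t_i]})\,w}\;S_w(u|_{[t_i,t]}).
\]
The sum over all $w$ would be the true trace. By~\eqref{eq:mass} and~\eqref{eq:insert}, the error is at most $J^{-q}e^{16k}\|p\|$. This is at most $\eta$ on $\cV_0$. The answer depends on at most $JH$ linear functionals of $p$, and we reveal all of them to the tester.

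By Auerbach's lemma, $\cV$ has a basis $p_1,\dots,p_D$ with $\max|\xi_i|\le\|\sum\xi_ip_i\|\le\sum|\xi_i|$. Let $p=\kappa\sum\xi_ip_i$, where $\xi$ is a standard Gaussian vector and $\kappa=e^{-16k}/(8D)$. By Markov's inequality, $p\in\cV_0$ with probability at least $7/8$. A tester of accuracy $\eps$ on $\cV_0$ thus succeeds with probability at least $7/12$.

Fix the tester's random choices. Each functional is determined by the values revealed before it. By induction, the conditional law of $\xi$ at the end is Gaussian with identity covariance on an affine subspace, whose dimension is at least $D-NJH\ge1$. For the returned $\hat F$, the set of $\xi$ with $\|p-\hat F\|\le\eps$ has Euclidean diameter at most $2\sqrt D\,\eps/\kappa$. For $\eps=\kappa/(8\sqrt D)$, its conditional probability is at most $1/4$. This is a contradiction. Since $D\le b^{k+1}$, this $\eps$ is at least $e^{-Ck}$.
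\end{proof}

We can now determine the trade-off between tests, tolerance and accuracy.

\begin{theorem}[Optimal accuracy]\label{thm:law}
There is $\eta_0>0$, depending only on $a$ and $b$, such that for all $\eta\le\eta_0$ and all $N\ge1$,
\[
c\,\min\{L,\ \ln N+\sqrt L\}\ \le\ \ln\frac1{\eps^*(N,\eta)}\ \le\ C\,\min\{L,\ \ln N+\sqrt L\}.
\]
\end{theorem}

\begin{proof}
\emph{Left inequality.} Lemma~\ref{lem:single}, with $k$ a small multiple of $\sqrt L$, gives $\ln(1/\eps^*)\ge c\sqrt L$ for large $L$.

Next put $C_0=\lceil(180/\theta)^4\rceil$, $k=\lfloor\min\{L/\theta,\ \ln N/(C_0\ln b)\}\rfloor$ and $d=C_0k$. If $k\ge1$, run Steps 2 and 3 of Algorithm~\ref{alg} with these values. We have $b^d\le N$ and $\eta\le e^{-\theta k}$, and the factor in Lemma~\ref{lem:vertex} is at most $2e^{\theta k/2}$. The proof of Theorem~\ref{thm:suite} gives $\eps^*\le9Ae^{-\theta k/2}$. This also holds for $k=0$, since $\eps^*\le1$. Hence $\ln(1/\eps^*)\ge c\min\{L,\ln N\}-C$. Averaging the two bounds proves the claim for large $L$.

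\emph{Right inequality.} The constant responses $\eta$ and $-\eta$ can both be answered by zero, so $\eps^*\ge\eta$.

Now apply Lemma~\ref{lem:lower} with $\cV=\Pi_k$, $q=\lceil\sqrt L\rceil$, $J=3^q$ and $H=b^q$. Here $D\ge b^k$. So $NJH<D$ for some $k\le C(\ln N+\sqrt L)$, and $\eps^*\ge e^{-Ck}$.
\end{proof}

If the tolerance is a fixed power of the target accuracy $\eps$, Theorem~\ref{thm:law} shows that $\eps^{-c}$ tests are necessary. The polynomial size in Theorem~\ref{thm:suite} is therefore unavoidable. One test reaches accuracy $\eps$ once the simulator supplies of order $\ln^2(1/\eps)$ correct digits, and this order is necessary. A bound on the dimension lowers the required precision.

\begin{theorem}[One test in bounded dimension]\label{thm:dim}
Let $\bar n=\min\{n,\sqrt L\}$. For all $\eta\le\eta_0$ and $n\ge1$,
\[
\frac{c\,L}{\bar n\ln L}\ \le\ \ln\frac1{\eps_n^*(1,\eta)}\ \le\ \frac{C\,L\ln^2(2\bar n)}{\bar n}.
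\]
\end{theorem}

\begin{proof}
For $n\le\sqrt L$, the left inequality follows from Lemma~\ref{lem:single} with $k=\lfloor cL/(n\ln L)\rfloor$. For $n>\sqrt L$, it follows from Theorem~\ref{thm:law}.

For $\bar n<4$, the right inequality follows from $\eps_n^*\ge\eta$. Otherwise let $s$ be the largest integer with $2^{s+1}\le\bar n$. Put
\[
\nu=\nu_s,\qquad J=2^\nu,\qquad q=\lceil2L/\nu\rceil,\qquad r=3(q+\nu).
\]
Then $J^{-q}\le\eta$. Let $\cV$ be the space of polynomials of degree at most $r$ in the $\nu$ functions $S_w$, where $w$ is a binary Lyndon word of length $s$. We have $\cV\subset\Pi_{sr}$, and $D=\binom{r+\nu}{\nu}$ by (F4). Its elements are realized with the state $(S_w)$, $w$ binary and $|w|\le s$, which has dimension less than $n$.

When a path $v$ is appended to $u$, each of the $\nu$ functions changes by a signature polynomial of $v$ with no constant term. A product of $q$ such changes involves only words of length at least $q$. So the functionals in Lemma~\ref{lem:lower} depend only on the Taylor coefficients of order less than $q$ at one point of $\R^\nu$. We may take $H=\binom{q+\nu}{\nu}$, and
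\[
D/H=\prod_{i=1}^\nu\frac{r+i}{q+i}\ge3^\nu>J .
\]
Lemma~\ref{lem:lower} and (F4) give $\ln(1/\eps_n^*)\le Csr\le C(s^2L/2^s+2^s)$. The claim follows from $\bar n/4<2^s\le\bar n\le L/\bar n$.
\end{proof}

Finally, we consider the feedback used by Part-X and other optimization-based falsifiers. Take the requirement $\mathtt{Always}_{[0,1]}(z>0)$, which has the form of the F-16 requirement in~\cite{partx}. Its robustness is $f(u)=\min_tF(u|_{[0,t]})$. Let $N_\rho(\eps)$ be the least number of \emph{exact} values of $f$ with which an adaptive randomized tester can distinguish $\inf f\ge\eps$ from $\inf f\le-\eps$, with probability at least $2/3$, over $\cA$.

\begin{theorem}[The cost of using only robustness values]\label{thm:rob}
For all sufficiently small $\eps$,
\[
\exp\Big(e^{c\sqrt{\ln(1/\eps)}}\Big)\ \le\ N_\rho(\eps)\ \le\ \exp\Big(e^{C\sqrt{\ln(1/\eps)}}\Big).
\]
\end{theorem}

\begin{proof}
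Write $\Lambda=\ln(1/\eps)$.

\emph{Step 1: many separated inputs.} For the moment, let words hold each letter for unit time. Suppose that $U,V$ are binary words of equal length, and that $\Delta=S(U)-S(V)$ equals a term $\ell$ of degree $j$ plus terms of higher degree. Let $y$ be the degree-one part of $S(V)$. For $\alpha\in\{1,2\}$,
\[
S(U\alpha V)-S(V\alpha U)=\Delta\,S(\alpha V)-S(V\alpha)\,\Delta=[\ell,e_\alpha+y]+(\text{degree}\ge j+2).
\]
The vectors $e_1+y$ and $e_2+y$ are linearly independent, because $y$ has nonnegative coordinates. So these two brackets span the same space as $[\ell,e_1]$ and $[\ell,e_2]$.

Start from $(U,V)=(1,2)$ and iterate. For every $k\ge2$ we obtain pairs of words of length $2^k-1$ whose leading terms have integer coefficients and span the degree-$k$ part of the free Lie algebra. Choose $\nu=\nu_k$ pairs $(U_i,V_i)$ whose leading terms $\ell_i$ are linearly independent.

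For $\sigma\in\{0,1\}^\nu$, concatenate in order the words $U_i$ (if $\sigma_i=1$) or $V_i$ (if $\sigma_i=0$). Up to degree $k$, the signature of the result is $S(V_1\cdots V_\nu)+\sum_i\sigma_i\ell_i$. Dilate the result to a path $u^\sigma$ of duration $1$. All these words have the same length, which is at most $4^k$. By integrality, for $\sigma\ne\sigma'$ there is $w$ of length $k$ with
\begin{equation}\label{eq:sep}
|S_w(u^\sigma)-S_w(u^{\sigma'})|\ge4^{-k^2}.
\end{equation}

\emph{Step 2: the lower bound.} Take $k=\lfloor\sqrt\Lambda/3\rfloor$, so that $4^{-k^2}\ge\eps^{1/4}$. Define
\[
D_\sigma(u)=\sum_{|w|\le k}\big(S_w(u)-S_w(u^\sigma)\big)^2,\qquad F_\sigma(u)=\eps+\tau(u)\Big(\frac{D_\sigma(u)}{400}-2\eps\Big).
\]
Since $\tau=\sum_\alpha S_\alpha$, this is a signature polynomial. For $|\lambda|\le2$ and small $\eps$, \eqref{eq:mass} gives $|F_\sigma(\delta_\lambda u)|\le5\eps+2(e^2+e)^2/400\le1$. So $F_\sigma\in\cA$. Also $F_\sigma(u^\sigma)=-\eps$.

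The trace of $F_\sigma$ starts at $\eps$. The robustness of an input is therefore exactly $\eps$, unless one of its prefixes has $D_\sigma<r^2$, where $r=\sqrt{800\eps}$. In that case we say that the input \emph{exposes} $\sigma$. Such a prefix has duration at least $1-\sqrt b\,r$. By~\eqref{eq:mass}, the signature of a prefix is $e$-Lipschitz in its duration for the $\ell^1$ norm. If one input exposed two different $\sigma$, then~\eqref{eq:sep} would give $\eps^{1/4}\le(2+e\sqrt b)\,r$. This is false for small $\eps$.

Run a tester with $N$ tests on the constant response $\eps$. It reports $\inf f\ge\eps$ with probability at least $2/3$, and it exposes at most $N$ values of $\sigma$. With the same random choices, its run on $F_\sigma$ is identical for every other $\sigma$. Averaging over $\sigma$ gives $N2^{-\nu}\ge1/3$. Since $\nu\ge2^k/(2k)$, the lower bound follows.

\emph{Step 3: the upper bound.} Choose $k\le C\Lambda$ with $Ae^{-\theta k}\le\eps/8$. By Lemma~\ref{lem:approx}, $F$ is within $\eps/8$ of some $p\in\Pi_k$ with $\|p\|\le2$. By~\eqref{eq:insert}, $|p_w|\le2e^{16k}\,|w|!$.

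Let $q=\lceil C_1\sqrt\Lambda\rceil$ and $J=2^q$. Cut each $u\in\cU$ into $J$ equal parts $u_i$. The \emph{type} of $u$ is the list of the numbers $|w|!\,S_w(u_i)\in[0,1]$, $|w|<q$, rounded down to multiples of $(bJ)^{-q}$. There are at most $((bJ)^q+1)^{Jb^q}\le\exp(e^{Cq})$ types.

Let $u$ and $u'$ have the same type. Then for all $i$ and $l$,
\[
\sum_{|w|=l}|S_w(u_i)-S_w(u_i')|\le2J^{-q}/l! .
\]
This follows from the rounding if $l<q$, and from~\eqref{eq:mass} if $l\ge q$. Replace the parts of $u$ by those of $u'$, one at a time. All intermediate paths lie in $\cU$. By~\eqref{eq:mass}, each replacement changes the degree-$j$ part of the signature, in $\ell^1$, by at most
\[
\sum_{l\le j}\frac{2J^{-q}}{l!\,(j-l)!}=\frac{2^{j+1}J^{-q}}{j!}.
\]
Hence $|p(u)-p(u')|\le2^{k+3}e^{16k}J^{1-q}$, which is at most $\eps/4$ when $C_1$ is large. It follows that $|F(u)-F(u')|\le\eps/2$.

Test one path of each type, extended to duration $1$. If $\inf f\le-\eps$, some path has $F<-\eps/2$, so one of the tests has negative robustness. If $\inf f\ge\eps$, none has.
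\end{proof}

The lower bound in Theorem~\ref{thm:rob} exceeds $\exp(\ln^m(1/\eps))$ for every fixed $m$ as $\eps\to0$. It holds for every parameterization, surrogate and sampling rule. By Corollary~\ref{cor:stl}, the same decision takes only $\mathrm{poly}(1/\eps)$ tests when the traces are kept, even at tolerance $\eps^{1.01}$.

\section{Conclusion}

For analytic systems, a finite test campaign can establish that no falsifying signal exists. Polynomially many bang-bang tests with logarithmically many control points determine the response to every input, with almost no loss of precision and no dependence on the state dimension. The logarithm of the best accuracy is determined, up to constants, for every number of tests and every small tolerance. Search that sees only robustness values cannot give the same guarantee at polynomial cost.

The results are theoretical, and we report no experiments. The exponents depend on the analyticity bound, which must be known, and our constants are far too large for direct use. Discontinuities are allowed in a known controller but not in the unknown dynamics. Natural next steps are to treat unknown switching, to find practical constants in Lemma~\ref{lem:vertex}, and to remove the logarithmic gaps in Theorem~\ref{thm:dim}.

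\end{document}
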